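# Polynomial-Time Estimation of Partially Linear Single-Index Models with a Generic Link and No Linearity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Profile estimators for partially linear single-index models (PLSiM) minimize a nonconvex criterion. Their computable substitutes rely on a monotone link, a known covariate density, or an elliptical-type design. We show that for most links none of these is needed. Take a sub-Gaussian design with well-conditioned covariance whose quadratic forms have variances of the Gaussian order. Take any index vector and any smooth link, and let the linear and quadratic coefficients of the link vary. Outside a set of coefficients of arbitrarily small measure, the standardized index lies close to a leading eigenspace of an explicit moment matrix. The dimension of this eigenspace does not depend on the number $d$ of covariates, and the same holds for any fixed number of indices. Under an additional nondegeneracy condition on the design, we obtain a polynomial-time estimator for PLSiM with the minimax rate $\sqrt{d/n}$, once the number $n$ of subjects exceeds a constant multiple of $d$. Repeated measurements may be arbitrarily dependent. We also prove that the ordinary linear lasso screens an $s$-sparse index for most links when $s\log d=o(n)$.

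KEY WORDS: Dimension reduction, fourth cumulant, linearity condition, minimax rate, polynomial spline, principal Hessian directions, smoothed analysis

Short Title: PLSiM with a generic link

## 1 Introduction

Partially linear single-index models are meant for regressions with too many covariates for multivariate smoothing (Carroll et al.; 1997). Ma, Liang and Tsai (2014) developed them for repeated measurements through a profiled quadratic inference function (QIF). Among their motives were that average derivative estimation deteriorates with the dimension and that profile least squares requires a difficult high-dimensional minimization. The profile QIF is also nonconvex, however, and their algorithm starts from another nonconvex single-index fit. This leaves a basic question unanswered. When the covariates are numerous, dependent and non-Gaussian, and the link is unknown and not monotone, can the index be found in polynomial time?

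Existing answers restrict either the design or the shape of the link. Least squares (Brillinger; 1983; Li and Duan; 1989), principal Hessian directions (pHd, Li; 1992) and iterated Hessian transformations (Cook and Li; 2002) use the linearity condition, which requires $E(X\mid\beta^\top X)$ to be linear. Hall and Li (1993) justified it approximately for most directions $\beta$, but it typically fails for sparse directions, even with independent uniform covariates. Score methods (Powell et al.; 1989; Babichev and Bach; 2018) must know or estimate the covariate density. Semiparametric estimating equations (Ma and Zhu; 2012; Xu et al.; 2016) relax the distributional assumptions but have to be solved by nonlinear search. Kakade et al. (2011) allow general designs for monotone links. For other links, computational guarantees concentrate on Gaussian or spherical designs and their perturbations (Zweig et al.; 2023; Damian et al.; 2024; Latourelle-Vigeant and Misiakiewicz; 2026).

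A guarantee for every link should not be expected. For each $k$, Damian et al. (2024) constructed a smooth link for which statistical query algorithms with polynomially many queries need a sample size of order $d^{k/2}$, even with Gaussian covariates. In the spirit of smoothed analysis (Spielman and Teng; 2004), Cornacchia et al. (2025) showed that a random shift of a Gaussian design removes this difficulty. Under normality it suffices to make one moment nonzero, because Stein's identity then points that moment at $\beta$. For a general design the moments point elsewhere, and perturbing the link does not remove the bias. Section 5 gives a design in which least squares and pHd together miss $\beta$ for almost every perturbation.

In this paper, we add to the squared pHd matrix two terms built from the fourth cumulants of the covariates. The resulting matrix has bounded trace. We prove that, for most values of the linear and quadratic coefficients of the link, its leading eigenspace nearly *contains* the standardized index. Apart from moment bounds, this uses only a variance bound for quadratic forms, which holds under a Poincaré inequality and for linear images of weakly dependent variables. A low-dimensional search followed by spline Gauss–Newton steps then attains the rate $\sqrt{d/n}$ for smooth links and nondegenerate sub-Gaussian designs. To our knowledge, this is the first polynomial-time guarantee with sample size linear in $d$ for generic links and such a class of unknown designs.

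Several ingredients have precedents. Cumulant matrices are standard in source separation (Cardoso and Souloumiac; 1993). Exhaustive search in the leading eigenspace of a matrix with bounded trace was used for Gaussian inputs by Diakonikolas et al. (2024). Our Lemma A.2 is related to the eigenvalue estimates of Wegner (1981), although our perturbations have no definite sign.

Section 2 presents the models, the estimator and the main results. Section 3 treats variable screening, and Section 4 counts the computation. Examples and a discussion follow in Sections 5 and 6. Conditions and proofs are in the Appendix.

## 2 Models and Estimation Methods

### 2.1 Models

We observe $n$ independent and identically distributed subjects, each at $m$ visits, and assume
$$E(Y_{ij}\mid X_{ij},Z_{ij})=g(\beta^\top X_{ij})+\alpha^\top Z_{ij},\qquad \|\beta\|=1, \tag{2.1}$$
where $X_{ij}\in R^{d_1}$, $Z_{ij}\in R^{d_2}$, $d_1\ge2$ and $d=d_1+d_2$. Dependence between visits is unrestricted. As in within-cluster resampling (Hoffman et al.; 2001), we draw one visit at random from each subject. This gives $n$ independent copies of a vector $(Y,X,Z)$ obeying (2.1). Write $e=Y-E(Y\mid X,Z)$.

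To give "most links" a meaning, we embed an arbitrary link $g_0$ in the family
$$g_t(u)=g_0(u)+t_1u+t_0u^2. \tag{2.2}$$
The dimension reduction results hold for the larger family
$$E(Y\mid X,Z)=f_0(X,Z)+\sum_{l=1}^q t_l\,\beta_l^\top X+t_0\sum_{l=1}^q(\beta_l^\top X)^2. \tag{2.3}$$
Here $q$ is fixed, $\beta_1,\dots,\beta_q$ are unit vectors, and $f_0$ is any function with a bounded fourth moment. This includes partially linear multiple-index models. The case $q=1$, $f_0=g_0(\beta^\top X)+\alpha^\top Z$ is (2.1) with $g=g_t$.

Let $\pi$ be the uniform distribution of $t=(t_0,\dots,t_q)$ on $[-1,1]^{q+1}$. The law of $(X,Z)$, the directions and $f_0$ do not depend on $t$, but they may be chosen jointly in the least favorable way. All of them, and $t$, are unknown.

### 2.2 Estimation method

Let $\Sigma=\mathrm{cov}(X)$, $V=\Sigma^{-1/2}(X-EX)$ and $b_l=\Sigma^{1/2}\beta_l$. For a random variable $f$ and vectors $x,y$, define
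$$H(f)=E\{f\,(VV^\top-I)\},\qquad K(x,y)=H(x^\top V\,y^\top V)-xy^\top-yx^\top .$$
Then $z^\top K(x,y)w$ is the joint fourth cumulant of $x^\top V,y^\top V,z^\top V,w^\top V$, and is symmetric in all four vectors.

Let $c=E(YV)$ be the standardized least squares slope. Let $Q=K(c,c)$ have spectral decomposition $\sum_j\lambda_j\xi_j\xi_j^\top$. Our candidate matrix is
$$M=H(Y)^2+Q^2+\sum_j\lambda_j^2\,K(c,\xi_j)^2 . \tag{2.4}$$
For Gaussian covariates $K=0$, and $M$ is the squared pHd matrix.

Appendix A.1 lists the conditions in terms of constants $L$ and $\rho$. Briefly, (C1) gives sub-Gaussian tails and moment bounds, and (C2) is $\mathrm{var}(V^\top BV)\le L^2\|B\|_F^2$. The optional (C2\*) also bounds the trace norm of $K$. Condition (C3) gives smoothness of the link, and (C4) gives nondegeneracy of the design.

**Theorem 1.** *Assume (2.3), (C1) and (C2). There is a constant $C$, depending only on $L$ and $q$, such that $\mathrm{tr}\,M\le C$ for all $t$ and the following holds. For any $\varepsilon,\gamma\in(0,1]$ there is a set $\mathcal T=\mathcal T(\varepsilon,\gamma)$ with $\pi(\mathcal T)\le\gamma$ such that, for all $t\notin\mathcal T$ and all unit vectors $\zeta$,*
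$$\zeta^\top M\zeta\le\delta^2\quad\Longrightarrow\quad\sum_{l=1}^q(b_l^\top\zeta)^2\le\varepsilon^2, \tag{2.5}$$
*where $\delta=\exp\{-\gamma^{-2}\exp(C\varepsilon^{-4})\}$. If (C2\*) also holds, one can take $\delta=\gamma^5\varepsilon^{24}/C$.*

At most $C\delta^{-2}$ eigenvalues of $M$ exceed $\delta^2$. By (2.5), each $b_l$ is within $\varepsilon$ of the span of their eigenvectors, however large $d$ is. Our estimator exploits this in three steps. Steps 1 and 2 use five disjoint batches of $\lfloor n/10\rfloor$ subjects, and Step 3 uses the remaining subjects.

**Step 1.** Compute the mean $\bar X$ and covariance $\hat\Sigma$ on the first batch, and put $\hat V=\hat\Sigma^{-1/2}(X-\bar X)$. Let $\tau=(n/d)^{1/3}$ and let $[f]_\tau$ be $f$ clipped to $[-\tau,\tau]$. On any later batch, let $\hat H(f)$ be the average of $[f]_\tau(\hat V\hat V^\top-I)$, and let
$$\hat K(x,y)=\hat H(x^\top\hat V\,y^\top\hat V)-xy^\top-yx^\top.$$
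On the second batch compute $\hat H(Y)$ and the average $\hat c$ of $Y\hat V$. On the third compute $\hat Q=\hat K(\hat c,\hat c)$ and its $r=\min(\lceil\tau\rceil,d_1)$ eigenpairs $(\hat\lambda_j,\hat\xi_j)$ with largest $|\hat\lambda_j|$. On the fourth compute the matrices $\hat K(\hat c,\hat\xi_j)$. Set
$$\hat M=\hat H(Y)^2+\hat Q^2+\sum_{j\le r}\hat\lambda_j^2\,\hat K(\hat c,\hat\xi_j)^2,$$
and let $\hat S_k$ be the span of its $\min(k,d_1)$ leading eigenvectors.

**Theorem 2.** *Assume (2.3), (C1) and (C2). As $n/d\to\infty$, $\|\hat M-M\|=O_p\{(d/n)^{1/6}\}$, uniformly over the models and over $t$. For each $p>0$ there is $C=C(p,L,q)$ with the following property. Let $\delta$ and $\mathcal T$ be as in Theorem 1. If $t\notin\mathcal T$, $k\ge C\delta^{-2}$ and $n\ge C\delta^{-12}d$, then*
$$P\Big\{\max_l\mathrm{dist}(b_l,\hat S_k)\le\varepsilon\Big\}\ge1-p .$$

The remaining steps concern (2.1).

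**Step 2.** Take $k=\lceil\log\log(n/d)\rceil$. Fix an orthonormal basis of $\hat\Sigma^{-1/2}\hat S_k$. Form a grid by normalizing the nonzero vectors whose coordinates in this basis are integers in $[-k^2,k^2]$.

Let $\mathcal G$ be the class of differentiable functions $\eta$ for which $|\eta(0)|$, $|\eta'(0)|$ and the Lipschitz constant of $\eta'$ are at most $L+2$. On the fifth batch, minimize
$$\sum\{Y-\eta(w^\top X)-a^\top Z\}^2$$
over grid points $w$, vectors $\|a\|\le L$, and quadratic splines $\eta\in\mathcal G$ with knots $j/k$, $|j|\le k^2$. Call the minimizer $(w_0,a_0,\hat\eta)$, and put $\psi=\hat\eta'$.

**Step 3.** Let $T=\lceil\log_2(n/d)\rceil$ and $N=\lceil n^{1/4}\rceil$. For $j=1,\dots,T$, take $n_j=\lfloor n/\{4(T-j+1)^2\}\rfloor$ new subjects and write $w=w_{j-1}$. Among those with $|w^\top X|\le\rho$, fit
$$Y\approx\eta(w^\top X)+\psi(w^\top X)\,v^\top X+a^\top Z$$
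by linear least squares. Here $v\perp w$, and $\eta$ is a linear spline on $N$ equal subintervals of $[-\rho,\rho]$. Set $w_j=(w+\hat v)/\|w+\hat v\|$ and $a_j=\hat a$. The final estimator is $(\hat\beta,\hat\alpha)=(w_T,a_T)$.

**Theorem 3.** *Assume (2.1) with $g=g_t$, and (C1)–(C4). For every $\gamma\in(0,1)$ there are a constant $C=C(\gamma,L,\rho)$ and a set $\mathcal T$, not depending on $n$, with $\pi(\mathcal T)\le\gamma$, such that for all $t\notin\mathcal T$ and $n\ge Cd$,*
$$P\Big\{\min_{\pm}\|\hat\beta\pm\beta\|+\|\hat\alpha-\alpha\|\le C\sqrt{d/n}\Big\}\ge1-\gamma .$$

Remark 1: The rate is optimal. Take independent standard Gaussian $X$, $Z$ and $e$, with identical visits and a known link. The Kullback–Leibler divergence between two parameter values is at most a constant times $n$ times their squared distance. The usual testing argument then gives a lower bound of order $\sqrt{d/n}$.

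Remark 2: The perturbation can be as small as we wish. If $t$ is uniform on $[-\sigma,\sigma]^2$ with $\sigma\le1$, it falls in $\mathcal T$ with probability at most $\gamma/\sigma^2$. More generally, the exceptional probability is at most $D\gamma$ for any random link in which $t$, given $g_0$, has density at most $D$ with respect to $\pi$. The set $\mathcal T$ depends on the design, and the theorems make no claim about one prescribed link.

## 3 Penalized Screening for PLSiM

When $d_1$ exceeds $n$, variables must be screened before any nonlinear fit. For most links, a misspecified linear fit can do this. Let $\mathbf X$ be the $n\times d_1$ matrix of index covariates and $\mathbf y$ the response vector. Let $\hat u$ minimize
$$\frac1{2n}\|\mathbf y-\mathbf Xu\|^2+\lambda\|u\|_1 ,$$
and select $\hat J=\{j:|\mathbf X_j^\top(\mathbf y-\mathbf X\hat u)|=n\lambda\}$. This set contains the support of every minimizer.

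**Theorem 4.** *Assume (2.1) with $g=g_t$, and (C1). Let $t\sim\pi$ be independent of the covariates and errors, and let $\beta$ have at most $s$ nonzero coordinates. If $\lambda\sqrt s\to0$ and $\log d_1=o(n\lambda^2)$, then under the joint law of $t$ and the data,*
$$|\hat J|=O_p(\lambda^{-2}),\qquad \|\beta_{\hat J^c}\|^2=O_p(\lambda\sqrt s).$$
*In particular, if $\lambda\sqrt s$ is negligible relative to the smallest squared nonzero coordinate of $\beta$, then $\hat J$ contains all relevant index variables with probability tending to one.*

A sequence $\lambda$ meeting the first two requirements exists whenever $s\log d_1=o(n)$. Neither (C2) nor smoothness of the link is used. For correctly specified linear models, generic coefficients were used to justify screening by Bühlmann et al. (2010).

## 4 Estimation Algorithm

Step 1 forms $r+3$ moment matrices and performs three eigendecompositions. It takes $O\{nd^2(n/d)^{1/3}\}$ arithmetic operations.

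Step 2 visits at most $(2k^2+1)^k=(n/d)^{o(1)}$ grid points. Membership in $\mathcal G$ is a set of linear constraints on the spline coefficients, so each fit is a convex least squares problem. Solving it to accuracy $1/n$ is enough for the proof.

Step 3 consists of $O(\log n)$ linear regressions. The total time is therefore polynomial in $n$, with an exponent that depends on neither the link nor the design. The algorithm uses $L$ and $\rho$, but not $\gamma$, $\delta$ or the constant in Theorem 3.

## 5 Examples

### 5.1 Designs that are covered

Suppose that $V$ satisfies a Poincaré inequality with constant $C_P$. Then
$$\mathrm{var}(V^\top BV)\le4C_PE\|BV\|^2=4C_P\|B\|_F^2,$$
so (C2) holds. Subject to (C1), this covers strongly log-concave laws, Lipschitz images of Gaussian vectors, and perturbations of these by density ratios bounded above and below.

Next let $X$ be an affine image of a vector $W$ of any dimension. Suppose that the eigenvalues of $\mathrm{cov}(W)$ are bounded below and that
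$$\sup_i\sum_{j,k,l}|\mathrm{cum}(W_i,W_j,W_k,W_l)|\le C .$$
Then $V=G(W-EW)$ with $\|G\|$ bounded. The fourth cumulant terms in (C2) and (C2\*) are bounded by the corresponding sums of absolute values, and the Cauchy–Schwarz inequality gives both conditions. Thus the polynomial bound in Theorem 1 applies to linear mixtures of independent or weakly dependent variables. This includes the uniform index covariates simulated by Ma et al. (2014).

### 5.2 The cumulant terms are needed

Let $X=(U,W^\top)^\top$ have density proportional to $1+\frac14\sum_{k=1}^3P_k(u)w_k$ on $[-1,1]^4$, where the $P_k$ are Legendre polynomials. Let the index be $U$, with no linear part. Put $\chi=(P_1(U),P_2(U),P_3(U))^\top$ and $\tilde g=g_t(U)-Eg_t(U)$. Then
$$E(W\mid U)=\chi/12,\qquad E(WW^\top\mid U)=I/3.$$

Define $\zeta$ by $\zeta^\top V=z^\top W$. If $z$ is orthogonal to $E(\tilde g\chi)$ and $E(\tilde gU\chi)$, then $\zeta^\top c=0$ and $H(Y)\zeta=0$. On the other hand, $\zeta^\top b_1=z^\top E(U\chi)/12$.

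The determinant of these three vectors is a polynomial in $t$. Its coefficient of $t_0^2$ is nonzero, because $u^2-\frac13=\frac23P_2$ and $uP_2=(2P_1+3P_3)/5$. Hence, for every $g_0$ and almost every $t$, the span of $c$ and the range of $H(Y)$ misses $b_1$. Iterated Hessian transformations stay in that span, so they miss it too.

## 6 Discussion

For the designs considered here, the failure of the linearity condition costs only a bounded number of extra directions when the link is generic. The search for the index is then confined to a space whose dimension does not grow with $d$.

The results have several limits. The constants in Theorem 1 are doubly exponential under (C2) alone, and we have not optimized the exponents under (C2\*). We report no simulations. Condition (C2) excludes nondegenerate scale mixtures in high dimensions. The estimator uses one visit per subject and trims the index, so it is rate optimal but not efficient; it can serve as the starting value for a profile QIF fit.

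Finally, the set $\hat J$ depends on $t$, so Theorem 3 cannot simply be applied after Theorem 4. Whether the rate $\sqrt{s\log d/n}$ is attainable in polynomial time in this setting remains open.

## Appendix

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms. For random variables, $\|\cdot\|_p$ is the $L^p$ norm and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. Large and small positive constants $C$ and $\kappa$ may change from line to line. They never depend on $n$, $d$ or the particular model. Standard sub-Gaussian concentration and net bounds can be found in Vershynin (2018).

### A.1 Four Conditions

(C1) $\|x^\top X+z^\top Z\|_{\psi_2}\le L(\|x\|+\|z\|)$ for all $x,z$. The eigenvalues of $\Sigma$ are at least $1/L$. Also, $E(e^2\mid X,Z)\le L$ and $\|f_0\|_4\le L$.

(C2) $\mathrm{var}(V^\top BV)\le L^2\|B\|_F^2$ for every symmetric $B$.

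(C3) $\|\alpha\|$, $|g_0(0)|$, $|g_0'(0)|$ and the Lipschitz constant of $g_0'$ are at most $L$.

(C4) For all orthonormal $w,v$, the law of $(w^\top X,v^\top X)$ dominates $L^{-1}$ times Lebesgue measure on $[-\rho,\rho]^2$. For all unit $w$ and all $a$,
$$E\{1(|w^\top X|\le\rho)\,\mathrm{var}(a^\top Z\mid X)\}\ge\|a\|^2/L.$$

The optional supplement to (C2) is

(C2\*) $\|K(x,y)\|_*\le L\|x\|\|y\|$ for all $x,y$.

Conditions (C3) and (C4) are used only in Theorem 3. The other theorems allow discrete covariates and discontinuous links.

### A.2 Four Lemmas

**Lemma A.1.** *Under (C2), $\|H(f)\|_F\le L\,\mathrm{var}(f)^{1/2}$ and $\|K(x,y)\|_F\le(L^2+2)\|x\|\|y\|$. Moreover,*
$$\zeta^\top M\zeta=\|H(Y)\zeta\|^2+\|Q\zeta\|^2+\|K(c,\zeta)Q\|_F^2 . \tag{A.1}$$

*Proof.* For symmetric $B$, $\mathrm{tr}\{BH(f)\}=\mathrm{cov}(f,V^\top BV)$. Taking $B=H(f)$ gives the first bound. The second follows because (C2) gives $\mathrm{var}(x^\top V\,y^\top V)\le L^2\|x\|^2\|y\|^2$. By symmetry of cumulants, $K(c,\xi_j)\zeta=K(c,\zeta)\xi_j$, which gives (A.1). □

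The next lemma is the main tool. For most values of a parameter, the derivative of a symmetric matrix nearly vanishes, as a quadratic form, on the approximate kernel of that matrix.

**Lemma A.2.** *Let $A(s)$, $|s|\le C_0$, be a twice continuously differentiable family of symmetric matrices of any size, with $\|A'(s)\|_F,\|A''(s)\|_F\le C_0$. For $\delta>0$ and $\varepsilon\in(0,1]$, call $s$ a $(\delta,\varepsilon)$-bad point if some unit vector $\zeta_s$ satisfies*
$$\|A(s)\zeta_s\|\le\delta,\qquad|\zeta_s^\top A'(s)\zeta_s|\ge\varepsilon .$$
*The bad points have Lebesgue measure at most $\delta\Lambda(\varepsilon)$, where*

(i) *$\Lambda(\varepsilon)=\exp(C\varepsilon^{-2})$ in general;*

(ii) *$\Lambda(\varepsilon)=C\varepsilon^{-3}$ if also $\|A'(s)\|_*,\|A''(s)\|_*\le C_0$.*

*The constant $C\ge1$ depends only on $C_0$.*

*Proof.* (i) Divide the range into $C/\varepsilon$ intervals of length at most $\varepsilon/(8C_0)$. On one such interval, let $B$ be the value of $A'$ at an endpoint, so that $\|A'(s)-B\|\le\varepsilon/8$ throughout.

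Sudakov's inequality states that a set with Gaussian width $\omega$ can be covered by $\exp(C\omega^2/\varepsilon^2)$ balls of radius $\varepsilon/8$. The image of the unit ball under $B$ has Gaussian width at most $\|B\|_F$. It can therefore be split into $\exp(C\varepsilon^{-2})$ cells of diameter at most $\varepsilon/4$.

Let $s\ne s'$ be bad points of the interval for which $B\zeta_s$ and $B\zeta_{s'}$ lie in the same cell. Then
$$\Big|\zeta_s^\top\frac{A(s)-A(s')}{s-s'}\zeta_{s'}\Big|\ \ge\ |\zeta_s^\top B\zeta_{s'}|-\frac\varepsilon8\ \ge\ |\zeta_s^\top B\zeta_s|-\frac{3\varepsilon}8\ \ge\ \frac\varepsilon2 .$$
Since $A$ is symmetric,
$$|\zeta_s^\top\{A(s)-A(s')\}\zeta_{s'}|\le\|A(s)\zeta_s\|+\|A(s')\zeta_{s'}\|\le2\delta.$$
Hence $|s-s'|\le4\delta/\varepsilon$. Summing over cells and intervals proves (i).

(ii) Put $h=4C_0\delta/\varepsilon$, and let $P=P(s)$ be the spectral projection of $A(s)$ for $[-h,h]$. At a bad point $\|\zeta_s-P\zeta_s\|\le\delta/h$, so
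$$\|PA'P\|\ge\varepsilon-2C_0\delta/h=\varepsilon/2.$$

Let $\varphi(x)=x(x^2+h^2)^{-1/2}$ and $F(s)=\mathrm{tr}\{\varphi(A)A'\}$. Then $|F|\le C_0$. In an eigenbasis of $A(s)$, with eigenvalues $\mu_i$, the Daleckii–Krein formula (Bhatia; 1997, Chapter V) gives
$$F'(s)=\mathrm{tr}\{\varphi(A)A''\}+\sum_{i,j}\frac{\varphi(\mu_i)-\varphi(\mu_j)}{\mu_i-\mu_j}\,(A'_{ij})^2 ,$$
where the quotient is $\varphi'(\mu_i)$ if $\mu_i=\mu_j$. The function $\varphi$ is increasing, and $\varphi'\ge1/(3h)$ on $[-h,h]$. Thus
$$F'\ge-C_0+\|PA'P\|_F^2/(3h).$$
Integration yields $\int\|PA'P\|_F^2\,ds\le Ch$. By Markov's inequality, the bad set has measure at most $Ch/\varepsilon^2\le C\delta/\varepsilon^3$. □

**Lemma A.3.** *Assume (C1) and $n\ge10d$, and put $\nu=\sqrt{d/n}$. Let $\hat V=GV+h$ with nonrandom $G,h$ satisfying $\|G-I\|+\|h\|\le C_0\nu$. Let $f$ be a fixed function of one observation with $\|f\|_2\le C_0$. Then, on a batch of size $\lfloor n/10\rfloor$,*
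$$E\|\hat H(f)-H(f)\|^2\le C(d/n)^{1/3}.$$

*Proof.* For a unit vector $x$, the variable $[f]_\tau\{(x^\top\hat V)^2-1\}$ has sub-exponential norm at most $C\tau$. Bernstein's inequality and a $1/4$-net of the sphere give $E\|\hat H(f)-E\hat H(f)\|^2\le C\tau^2\nu^2$.

Replacing $\hat V$ by $V$ changes the expectation by at most
$$\|f\|_2\sup_x\|(x^\top\hat V)^2-(x^\top V)^2\|_2\le C\nu.$$
By Hölder's inequality, removing the clipping changes it by at most $C\|f\|_2P(|f|>\tau)^{1/4}\le C\tau^{-1/2}$. Finally, $\tau\nu=\tau^{-1/2}=(d/n)^{1/6}$. □

**Lemma A.4.** *Assume (C1) and (C4). Fix a unit vector $w$ and a function $\psi$ on $[-\rho,\rho]$ with $|\psi|\le C_0$ and $\int\psi^2\ge1/C_0$. For a sample of size $n'$ with $d+N=o(n')$, let $\mathbf D$ have rows*
$$D^\top=1(|w^\top X|\le\rho)\,\{\psi(w^\top X)X^\top,\ Z^\top\}.$$
*Let $\Pi$ project onto the orthogonal complement of the $N+1$ spline columns of Step 3, taken to be zero when $|w^\top X|>\rho$. With probability at least $1-Ce^{-\kappa n'}$,*
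$$\|\Pi\mathbf Dh\|\ge\kappa\sqrt{n'}\,\|h\|\quad\text{for all } h=(v,a)\text{ with } v\perp w .$$

*Proof.* Consider the seminorm $\sigma(v,a)=\{E\,\mathrm{var}(D^\top h\mid w^\top X)\}^{1/2}$. Conditioning on all of $X$ and using the second part of (C4) gives $\sigma(v,a)\ge\kappa\|a\|$. The first part gives
$$\sigma(v,0)^2\ge L^{-1}\|v\|^2\iint_{[-\rho,\rho]^2}\psi(x)^2y^2\,dx\,dy,$$
so $\sigma(v,a)\ge\kappa\|v\|-C\|a\|$. Together these imply $\sigma(h)\ge\sigma_0\|h\|$ for a constant $\sigma_0>0$.

Fix a unit vector $h$ and put $z=\mathbf Dh$. Clip the entries of $z$ at a constant level to obtain $\tilde z$ with $\|z_i-\tilde z_i\|_2\le0.1\sigma_0$. Write $\tilde z=\bar z+z^0$, where $\bar z_i=E(\tilde z_i\mid w^\top X_i)$. Then $\|z_i^0\|_2\ge0.9\sigma_0$. By the inequalities of Bernstein and Hoeffding, outside an event of probability $Ce^{-\kappa n'}$,
$$\|z-\tilde z\|\le0.2\sigma_0\sqrt{n'},\qquad\|z^0\|\ge0.8\sigma_0\sqrt{n'} .$$

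Given all the $w^\top X_i$, the spline columns and $\bar z$ span a fixed space of dimension at most $N+2$. The entries of $z^0$ are then independent, bounded and centered. Its projection on this space therefore exceeds $0.1\sigma_0\sqrt{n'}$ in norm with probability at most $2\cdot5^{N+2}e^{-\kappa n'}$. Outside these events, $\|\Pi z\|\ge0.5\sigma_0\sqrt{n'}$.

Finally, $\|\mathbf D\|\le C\sqrt{n'}$ with probability at least $1-2e^{-\kappa n'}$. A net of small constant mesh, with $e^{O(d)}$ points, extends the bound to all $h$. □

### A.3 Proof of Theorem 1

Condition (C1) bounds $\|Y\|_2$, $\|c\|$ and $\|b_l\|$. By Lemma A.1,
$$\mathrm{tr}\,M\le\|H(Y)\|_F^2+(1+C\|c\|^2)\|Q\|_F^2\le C.$$
We prove (2.5) in three steps.

*Step I: the exceptional set.* Put $s_0=t_0$ and $s_l=t_l+2t_0\beta_l^\top EX$. This change of variables has Jacobian one and maps the cube into $[-C,C]^{q+1}$. The regression function becomes
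$$f_0+\sum_ls_l\,b_l^\top V+s_0\sum_l(b_l^\top V)^2$$
plus a constant, which affects neither $c$ nor $H(Y)$. Thus $\partial c/\partial s_l=b_l$ for $l\ge1$, and
$$\frac{\partial Q}{\partial s_l}=2K(c,b_l),\qquad\frac{\partial K(c,b_l)}{\partial s_l}=K(b_l,b_l),\qquad\frac{\partial H(Y)}{\partial s_0}=\sum_l\{K(b_l,b_l)+2b_lb_l^\top\}. \tag{A.2}$$
By Lemma A.1, each of these $2q+1$ families satisfies the hypotheses of Lemma A.2(i) when the other coordinates are fixed. Under (C2\*) it satisfies those of part (ii).

For a small constant $\kappa$, define
$$\varepsilon_2=\frac{\varepsilon^2}{q+1},\qquad\varepsilon_1=\frac{\kappa\gamma}{\Lambda(\varepsilon_2)},\qquad\delta_1=\frac{\kappa\gamma}{\Lambda(\varepsilon_1)},\qquad\delta=\kappa\varepsilon_1\delta_1 .$$
Let $\mathcal T$ be the set of $t$ at which at least one of the following occurs:

(a) for some $l\ge1$, the point is $(\delta_1,\varepsilon_1)$-bad for $Q$ as a function of $s_l$;

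(b) for some $l\ge1$, it is $(\varepsilon_1,\varepsilon_2)$-bad for $K(c,b_l)$ as a function of $s_l$;

(c) it is $(\varepsilon_1,\varepsilon_2)$-bad for $H(Y)$ as a function of $s_0$.

This set is closed, by compactness of the unit sphere. Lemma A.2 and Fubini's theorem give $\pi(\mathcal T)\le C\kappa\gamma\le\gamma$.

*Step II: an approximate null vector of $M$ is one of $K(c,b_l)$.* Fix $t\notin\mathcal T$ and a unit vector $\zeta$ with $\zeta^\top M\zeta\le\delta^2$. By (A.1), each of $\|H(Y)\zeta\|$, $\|Q\zeta\|$ and $\|K(c,\zeta)Q\|$ is at most $\delta$.

Let $P$ be the spectral projection of $Q$ for $[-\delta_1,\delta_1]$. Since (a) fails, (A.2) gives $\|PK(c,b_l)P\|\le\varepsilon_1/2$. Also, $\|(I-P)\zeta\|\le\delta/\delta_1$.

Any unit vector $x$ can be written as $x=Px+Qy$ with $\|y\|\le1/\delta_1$. By symmetry of cumulants,
$$x^\top K(c,b_l)\zeta=b_l^\top K(c,\zeta)Qy+x^\top PK(c,b_l)(I-P)\zeta+x^\top PK(c,b_l)P\zeta .$$
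The first two terms are at most $C\delta/\delta_1$ in absolute value, and the third is at most $\varepsilon_1/2$. For small $\kappa$ it follows that
$$\|K(c,b_l)\zeta\|\le C\kappa\varepsilon_1+\varepsilon_1/2\le\varepsilon_1 . \tag{A.3}$$

*Step III: conclusion.* Since (b) fails, (A.2) and (A.3) imply $|\zeta^\top K(b_l,b_l)\zeta|\le\varepsilon_2$ for each $l$. Since (c) fails and $\|H(Y)\zeta\|\le\varepsilon_1$,
$$\Big|\sum_l\zeta^\top K(b_l,b_l)\zeta+2\sum_l(b_l^\top\zeta)^2\Big|\le\varepsilon_2 .$$
Hence $2\sum_l(b_l^\top\zeta)^2\le(q+1)\varepsilon_2=\varepsilon^2$.

With $\Lambda$ from Lemma A.2(i), $\log(1/\delta)\le\gamma^{-2}\exp(C\varepsilon^{-4})$. With $\Lambda$ from part (ii), $\varepsilon_1$, $\delta_1$ and $\delta$ are constant multiples of $\gamma\varepsilon^6$, $\gamma^4\varepsilon^{18}$ and $\gamma^5\varepsilon^{24}$, respectively. Decreasing $\delta$ preserves (2.5), so the stated values are valid. □

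### A.4 Proof of Theorem 2

Write $\varrho=(d/n)^{1/6}$ and $\nu=\sqrt{d/n}$. Sub-Gaussian mean and covariance estimation gives $\hat V=GV+h$ with $\|G-I\|+\|h\|=O_p(\nu)$. In what follows, each batch is treated conditionally on the earlier ones.

By (C1), $E(Y^2\|V\|^2)\le Cd$, so $\|\hat c-c\|=O_p(\nu)$. Lemma A.3 gives $\|\hat H(Y)-H(Y)\|=O_p(\varrho)$. For bounded $x,y$, the variables $x^\top\hat V\,y^\top\hat V$ and $x^\top V\,y^\top V$ differ by $O_p(\nu)$ in $L^2$. Lemmas A.1 and A.3 therefore bound the conditional mean square of $\|\hat K(x,y)-K(x,y)\|$ by $O_p(\varrho^2)$, uniformly in such $x,y$. In particular, $\|\hat Q-Q\|=O_p(\varrho)$.

Let $\hat Q_r=\sum_{j\le r}\hat\lambda_j\hat\xi_j\hat\xi_j^\top$. Weyl's inequality for singular values gives
$$\|\hat Q_r-Q\|\le2\|\hat Q-Q\|+\tau^{-1/2}\|Q\|_F=O_p(\varrho),\qquad\|\hat Q_r\|_F\le\|Q\|_F+\sqrt r\,\|\hat Q-Q\|=O_p(1).$$
By the second bound and Markov's inequality,
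$$\sum_{j\le r}\hat\lambda_j^2\|\hat K(\hat c,\hat\xi_j)-K(c,\hat\xi_j)\|^2=O_p(\varrho^2).$$
Thus, uniformly over unit vectors $\zeta$,
$$\Big\{\sum_{j\le r}\hat\lambda_j^2\|\hat K(\hat c,\hat\xi_j)\zeta\|^2\Big\}^{1/2}=\|K(c,\zeta)\hat Q_r\|_F+O_p(\varrho)=\|K(c,\zeta)Q\|_F+O_p(\varrho).$$
The last equality uses $\|K(c,\zeta)\|_F\le C$ and the operator norm bound on $\hat Q_r-Q$. Comparison with (A.1) gives $\|\hat M-M\|=O_p(\varrho)$.

For a unit vector $\zeta\perp\hat S_k$, Weyl's inequality yields
$$\zeta^\top M\zeta\le\frac{\mathrm{tr}\,M}{k+1}+2\|\hat M-M\| .$$
Under the stated bounds on $k$ and $n$, the right side is at most $\delta^2$ with probability at least $1-p$. Theorem 1 then gives $|b_l^\top\zeta|\le\varepsilon$ for all such $\zeta$, which is the assertion. □

### A.5 Proof of Theorem 3

Take
$$\mathcal T=\{t:|g_0'(0)+t_1|<\gamma/2\}\ \cup\ \bigcup_{j\ge1}\mathcal T(1/j,\,2^{-j-1}\gamma),$$
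so that $\pi(\mathcal T)\le\gamma$. It suffices to prove that the error is $O_p(\sqrt{d/n})$ along every sequence of models with $n/d\to\infty$ and $t\notin\mathcal T$. Indeed, if no constant $C$ worked, counterexamples with $C\to\infty$ would form a sequence violating this. Constants may now depend on $\gamma$. Note that $g=g_t$ belongs to $\mathcal G$ and $|g'(0)|\ge\gamma/2$.

*Step I: the initial fit predicts consistently.* By Theorem 2, $\mathrm{dist}(\beta,\hat\Sigma^{-1/2}\hat S_k)=o_p(1)$. Hence some grid point is within $o_p(1)$ of $\beta$.

The class $\mathcal G$ is compact in the norm $\sup_u|\eta(u)|/(1+|u|^3)$. Interpolate $g'$ linearly at the knots, extend it by constants, and integrate from $g(0)$. This produces an admissible spline within $C/k$ of $g$ in that norm.

Put $F=g(\beta^\top X)-\eta(w^\top X)$ and $\Delta=F+(\alpha-a)^\top Z$. Step 2 minimizes the sample mean of $\Delta^2+2e\Delta$. For fixed $(w,\eta)$, the sample means of $F^2$, $eF$, $FZ$, $eZ$ and $(1+|w^\top X|^3)^2$ have mean squared error at most $Cd/n$. The sample mean of $ZZ^\top$ is consistent in operator norm.

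The grid has $(n/d)^{o(1)}$ points. Chebyshev's inequality and finite nets of $\mathcal G$ therefore show that the criterion differs from $E\Delta^2$ by $o_p(1)$, uniformly in $(w,\eta,a)$. Some admissible choice has $E\Delta^2=o_p(1)$, so the minimizer does too.

*Step II: the initial parameters are consistent.* Consider any deterministic sequence $(w,\eta,a)$ with $\|w\|=1$, $\eta\in\mathcal G$ and $E\Delta^2\to0$. By (C4),
$$\|a-\alpha\|^2\le L\,E\,\mathrm{var}(\Delta\mid X)\to0,$$
and hence $\|F\|_2\to0$.

Pass to a subsequence along which $g$, $\eta$ and their derivatives converge locally uniformly, with limits $g_*$ and $\eta_*$, and the angle between $w$ and $\beta$ tends to $\phi$. By (C4),
$$\eta_*(x\cos\phi+y\sin\phi)=g_*(x)\qquad\text{on }[-\rho,\rho]^2 .$$
Differentiating at the origin gives $\eta_*'(0)\cos\phi=g_*'(0)\ne0$ and $\eta_*'(0)\sin\phi=0$. Thus $\sin\phi=0$, and $\eta_*(\pm x)=g_*(x)$ on $[-\rho,\rho]$.

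Replace $(\beta,g)$ by $(-\beta,g(-\cdot))$ when $w_0^\top\beta<0$. This choice depends only on the first five batches. Together with Step I, we have shown
$$\|w_0-\beta\|+\|a_0-\alpha\|=o_p(1),\qquad\vartheta:=\sup_{|u|\le\rho}|\psi(u)-g'(u)|=o_p(1). \tag{A.4}$$
When $\vartheta\le\gamma/4$, we have $|\psi(0)|\ge\gamma/4$. Since $\psi$ is Lipschitz, it then meets the hypotheses of Lemma A.4.

*Step III: contraction.* Let $\Delta_j=\|w_j-\beta\|+\|a_j-\alpha\|$. Condition on the data used before iteration $j$, and suppose that $\Delta_{j-1}\le1$ and $\vartheta\le\gamma/4$. With $w=w_{j-1}$, put $v_*=\beta/(w^\top\beta)-w$. Then $v_*\perp w$ and $\|v_*-(\beta-w)\|\le\Delta_{j-1}^2$.

Let $g_N$ be the linear spline interpolating $g$ on $[-\rho,\rho]$. By Taylor's formula and (C1), the remainder
$$R=1(|w^\top X|\le\rho)\{g(\beta^\top X)-g_N(w^\top X)-\psi(w^\top X)v_*^\top X\}$$
satisfies $\|R\|_2\le C\{N^{-2}+\Delta_{j-1}(\Delta_{j-1}+\vartheta)\}$.

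Let $\mathbf R$ and $\mathbf e$ be the vectors of remainders and trimmed errors in the batch. Let $P_D$ project onto $\{\Pi\mathbf Dh:h=(v,a),\ v\perp w\}$. The least squares equations give
$$\Pi\mathbf D(\hat v-v_*,\ \hat a-\alpha)=P_D(\mathbf R+\mathbf e).$$
The projection $P_D$ depends only on the covariates and has rank at most $d$. Hence $E\|P_D\mathbf e\|^2\le Ld$. Also, $\|w_j-\beta\|\le2\|\hat v-v_*\|$, because $w+v_*$ is a positive multiple of $\beta$ with norm at least one.

We have $d+N=o(n/T^2)$, so Lemma A.4 applies to every batch. Let $\mathcal A_j$ be its event. Since $N^{-2}\le n^{-1/2}$,
$$E(\Delta_j1_{\mathcal A_j}\mid\text{past})\le C_1\big\{\Delta_{j-1}(\Delta_{j-1}+\vartheta)+(T-j+1)\sqrt{d/n}\big\}. \tag{A.5}$$

Fix $\Delta_*=\min\{\gamma/4,\,1/(4C_1)\}$. Let $\mathcal E_j$ be the event that $\vartheta,\Delta_0,\dots,\Delta_{j-1}$ are at most $\Delta_*$ and that $\mathcal A_1,\dots,\mathcal A_j$ hold. Put $x_j=E(\Delta_j1_{\mathcal E_j})$ for $j\ge1$, and $x_0=E\min(\Delta_0,\Delta_*)$. By (A.4), $x_0\to0$. By (A.5),
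$$x_j\le x_{j-1}/2+C_1(T-j+1)\sqrt{d/n}.$$
It follows that
$$\sum_{j=1}^Tx_j\le x_0+CT^2\sqrt{d/n}\to0,\qquad x_T\le2^{-T}+C\sqrt{d/n}\le C\sqrt{d/n}.$$
Finally,
$$P(\mathcal E_T^c)\le o(1)+\Delta_*^{-1}\sum_jx_j+CTe^{-\kappa n/T^2}\to0.$$
Markov's inequality gives $\Delta_T=O_p(\sqrt{d/n})$. □

### A.6 Proof of Theorem 4

Fix the covariates, the errors and $t_0$. The response is then $\mathbf y(t_1)=\mathbf y(0)+t_1\mathbf X\beta$. The lasso residual $\mathbf r(t_1)$ is the Euclidean projection of $\mathbf y(t_1)$ on the convex set $\{\mathbf r:\|\mathbf X^\top\mathbf r\|_\infty\le n\lambda\}$; see Tibshirani and Taylor (2012), where the derivative formula below also appears. Thus $\mathbf r$ is Lipschitz in $t_1$, and $\|\mathbf r\|\le\|\mathbf y\|$.

Let $P_J$ project onto the span of the columns in $J$. On the set where $\hat J(t_1)=J$, the vector $\mathbf X_J^\top\mathbf r$ takes finitely many values and $(I-P_J)(\mathbf y-\mathbf r)=0$. A Lipschitz function has derivative zero almost everywhere on each level set. Hence, almost everywhere on this set,
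$$P_J\mathbf r'=0,\qquad(I-P_J)(\mathbf X\beta-\mathbf r')=0,$$
which means that $\mathbf r'=(I-P_J)\mathbf X\beta$. Therefore
$$\int_{-1}^1\|(I-P_{\hat J(t_1)})\mathbf X\beta\|^2\,dt_1=\beta^\top\mathbf X^\top\{\mathbf r(1)-\mathbf r(-1)\}\le2n\lambda\|\beta\|_1\le2n\lambda\sqrt s . \tag{A.6}$$

By (C1), $\sup_t\|\mathbf y\|^2\le Dn$ with probability arbitrarily close to one when $D$ is a large constant. Also by (C1), there is $C_2$ such that, whenever $k\log d_1=o(n)$,
$$C_2^{-1}\|u\|^2\le\|\mathbf Xu\|^2/n\le C_2\|u\|^2$$
for all $2k$-sparse $u$, with probability tending to one. Take $k=\lfloor C_2D/\lambda^2\rfloor+1$. The assumptions give $k\log d_1=o(n)$ and, eventually, $s\le k$. Neither event involves $t$, and we work on their intersection.

If $\hat J$ contained a set $J$ of size $k$, then
$$kn^2\lambda^2=\|\mathbf X_J^\top\mathbf r\|^2\le C_2Dn^2,$$
contradicting the choice of $k$. So $|\hat J|<k$ for every $t$. The lower sparse eigenvalue bound now gives
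$$\|(I-P_{\hat J})\mathbf X\beta\|^2\ge n\|\beta_{\hat J^c}\|^2/C_2.$$
By (A.6), the average of $\|\beta_{\hat J^c}\|^2$ over $t$ is at most $C_2\lambda\sqrt s$. Markov's inequality completes the proof. □
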